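# Convergence of Harmonic Matching Pursuit With Approximate Local Maxima

Claude

*Autonomous unpublished manuscript*

***Abstract*—The harmonic matching pursuit of Gribonval and Bacry converges if its $m$th step achieves a fraction $\rho_m$ of the largest correlation and $\sum\sqrt{\rho_m}/m=\infty$. We take into account a second, nonincreasing fraction $\tau_m$, which compares the selected atom only with small time shifts and frequency shifts of its own partials. When the Gram matrices of the partials have norms uniformly less than two, we prove convergence under a single condition on the two sequences. If $\tau_m$ is a positive constant, the condition is just $\sum\rho_m=\infty$, and the window is arbitrary. If $\tau_m$ varies, we assume that the window has bounded variation and a finite first moment, and that $\rho_m$ is nonincreasing or has polynomially decaying averages. The condition is necessary in the Gabor dictionaries of the Hann, Hamming, and rectangular windows. As an application, a fast pursuit with one threshold per subspace converges no matter how long it waits between initializations.**

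***Index Terms*—Convergence, Gabor atom, harmonic dictionary, local maxima, matching pursuit, weak greedy algorithm.**

## I. INTRODUCTION

A musical sound can often be described by a few groups of partials, each partial being a Gabor atom

$$g_{s,u,\xi}(t)=s^{-1/2}\,w\Big(\frac{t-u}{s}\Big)e^{i\xi t}.\tag{1}$$

Gribonval and Bacry [1] extract such groups one at a time with a variant of matching pursuit [2]. Since a search of the whole dictionary is expensive, step $m$ is only required to achieve a fraction $\rho_m$ of the largest squared correlation. Their convergence theorem [1, Th. 1], which builds on [3]–[5], assumes quasiorthogonal partials and, in our normalization,

$$\sum_m\frac{\sqrt{\rho_m}}{m}=\infty.\tag{2}$$

For general dictionaries, (2) leaves little room for improvement. It is necessary when $\rho_m$ is nonincreasing [6]. Temlyakov [7] found the exact condition for the weak greedy algorithm to converge in every dictionary, and Novikov [8] put it in the closed form

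$$\sum_m\frac{\rho_m}{\sqrt{1+mP_m}}=\infty,\qquad P_m:=\rho_1+\dots+\rho_m.\tag{3}$$

This fails even for $\rho_m=\log^{-3}(m+2)$. The much milder condition $P_m\to\infty$ only ensures that a subsequence of the residuals tends weakly to zero [9, Th. 3].

Practical pursuits, however, choose their atoms among local maxima [1], [10] or refine them by local optimization [11], and $\rho_m$ does not record this. We measure local optimality by a second sequence $\tau_m$ and determine how it trades off against $\rho_m$. With $\tau_m=0$, our theorem gives convergence under (3), so it contains [1, Th. 1]. With a positive constant $\tau_m$, however small, it gives strong convergence as soon as $P_m\to\infty$. Decaying $\tau_m$ are treated under regularity assumptions on $w$ and $\rho_m$. For a class of usual windows, we prove a matching converse.

Section II fixes the dictionaries, and Section III defines the pursuit. The convergence theorem and its converse are stated in Section IV and applied to the fast pursuit in Section V. The proofs are in the Appendices.

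## II. HARMONIC DICTIONARIES

### A. Partials and Correlation

The window is any unit vector $w$ of the complex space $L^2(\mathbb R)$. Fix an integer $K$. An index $\gamma=(s,u,\xi_1,\dots,\xi_n)$, with $n\le K$, has the *partials* $g_{\gamma,k}=g_{s,u,\xi_k}$, which span a harmonic subspace. We set

$$S_\gamma f=\sum_k\langle f,g_{\gamma,k}\rangle g_{\gamma,k},\qquad Q_\gamma(f)=\sum_k|\langle f,g_{\gamma,k}\rangle|^2.\tag{4}$$

A *harmonic dictionary* is given by a set $\Gamma$ of indices which, as in [1], includes every single Gabor atom ($s>0$, $u,\xi\in\mathbb R$). The case $K=1$ is the Gabor dictionary. We assume throughout that

$$\beta:=\sup_{\gamma\in\Gamma}\|S_\gamma\|<2.\tag{5}$$

The norm $\|S_\gamma\|$ is the largest eigenvalue of the Gram matrix of the partials. Hence (5) follows from the quasiorthogonality assumed in [1], which keeps all the eigenvalues near one.

### B. Global and Local Maxima

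Fix a radius $\delta>0$, which may be arbitrarily small. Define

$$a(f)=\sup_{\gamma\in\Gamma}Q_\gamma(f)^{1/2},\qquad \ell_\gamma(f)=\max_k\sup_{|y|\le\delta}\max\big\{|\langle f,g_{s,u+y,\xi_k}\rangle|,\ |\langle f,g_{s,u,\xi_k+y}\rangle|\big\}.\tag{6}$$

The quantity $a(f)$ involves the whole dictionary, whereas $\ell_\gamma(f)$ involves one scale and two short segments through each partial. Clearly $\ell_\gamma(f)\le a(f)\le\sqrt2\,\|f\|$.

### C. Two Classes of Windows

*1) Regular Windows:* We call $w$ *regular* if it has bounded variation and $\int|t\,w(t)|\,dt<\infty$. The Gaussian and the FoF window of [1] are regular.

*2) Bell Windows:* We call $w$ a *bell window* if it is bounded, even, nonnegative, nonincreasing in $|t|$, and compactly supported, and if $\hat w$ has a simple real zero. The rectangular, Hann, and Hamming windows are examples: with support $[-1,1]$, each has a simple zero at $2\pi$. Bell windows are regular.

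## III. PURSUIT WITH GLOBAL AND LOCAL WEAKNESS

Let $\rho=(\rho_m)$ and $\tau=(\tau_m)$ be sequences in $[0,1]$, with $\tau$ **nonincreasing**. A *$(\rho,\tau)$-pursuit* of $f\in L^2(\mathbb R)$ starts from $R_0=f$ and repeats two operations.

1) Select $\gamma_m\in\Gamma$ such that $x_m:=Q_{\gamma_m}(R_{m-1})^{1/2}$ satisfies

$$x_m^2\ge\rho_m a_m^2\quad\text{and}\quad x_m^2\ge\tau_m\ell_m^2,\qquad a_m:=a(R_{m-1}),\quad \ell_m:=\ell_{\gamma_m}(R_{m-1}).\tag{7}$$

2) Set

$$R_m=R_{m-1}-S_{\gamma_m}R_{m-1}.\tag{8}$$

For $\tau\equiv0$, this is the modified pursuit of [1]. Since $\|S_\gamma f\|^2\le\beta Q_\gamma(f)$, we have

$$\|R_{m-1}\|^2-\|R_m\|^2\ge(2-\beta)x_m^2,\qquad\text{hence}\qquad\sum_m x_m^2<\infty.\tag{9}$$

*Remark 1:* Any selection can be made to pass the local test with a constant $\tau<1$. While the test fails, replace the candidate by one of the shifted atoms in (6) whose squared correlation is more than $1/\tau$ times larger. This stops after finitely many moves and preserves the global inequality.

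## IV. CONVERGENCE

### A. A Sufficient Condition

We say that $(\rho,\tau)$ satisfies *condition (C)* if $P_m\to\infty$ and

$$\sum_k\left(\sqrt{\tau_{m_k}}+\sqrt{\frac{P_{m_{k+1}}}{m_k}}\right)=\infty\quad\text{for all integers }1\le m_1<m_2<\cdots.\tag{10}$$

*Theorem 1:* Consider a harmonic dictionary satisfying (5), and suppose that one of the following holds:

(i) $\tau$ is constant, possibly zero;

(ii) $w$ is regular and $\rho$ is nonincreasing;

(iii) $w$ is regular and $P_m=O(m^{1-\epsilon})$ for some $\epsilon>0$.

If (C) holds, then $\|R_m\|\to0$ for every $(\rho,\tau)$-pursuit of every signal.

The proof is in Appendix A. A smooth cutoff in time is an average of small frequency shifts, and a smooth cutoff in frequency is an average of small time shifts. The local test therefore limits the energy that a step can push out of a large time–frequency box. A residual that stays in such a box is strongly correlated with some atom, by a quantitative form of the compactness criterion in [12].

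*Remark 2:* The constant in (5) cannot be raised. Add to the Gabor dictionary one index with $\|S_\gamma\|=\beta\ge2$, start from a top eigenvector of $S_\gamma$, and always select $\gamma$. Then (7) holds with $\rho\equiv\tau\equiv1$, but $\|R_m\|=(\beta-1)^m\|f\|$.

### B. Necessity

*Theorem 2:* Let $w$ be a bell window and let $\rho_m\le1/K$ for all $m$, which is no restriction in the Gabor dictionary. If (C) fails, then some signal has a $(\rho,\tau)$-pursuit with $\inf_m\|R_m\|>0$.

None of (i)–(iii) is needed here. When the assumptions of both theorems hold, (C) is thus necessary and sufficient in the given dictionary.

The construction, in Appendix B, explains the two terms of (10). The residual is made more and more diffuse by changing its sign on finer and finer intervals. The first term is the price that the local test puts on each round of sign changes. The second is the price of passing the global test in the meantime.

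### C. Explicit Forms

The following reformulations are proved in Appendix C.

*Proposition 1:*

1) If $\tau\equiv0$, then (C) is equivalent to (3), and it follows from (2).

2) If $\tau$ is a positive constant, then (C) is equivalent to $\sum\rho_m=\infty$.

3) If $m^{\nu_1}\le P_m\le m^{\nu_2}$ for large $m$, where $0<\nu_1\le\nu_2<1$, then (C) is equivalent to
$$\sum_{m\ge2}\frac{\sqrt{\tau_m}}{m\log m}=\infty.$$

4) If $\rho_m=\log^{-\nu}(m+2)$ with $\nu>2$, then (C) is equivalent to
$$\sum_{m\ge3}\frac{\sqrt{\tau_m}}{m\log\log m}=\infty.$$

Condition (3) fails throughout items 3) and 4). For example, with a regular window the pursuit converges for $\rho_m=m^{-0.99}$ and $\tau_m\asymp(\log\log m)^{-2}$. In the Hann Gabor dictionary, the exponent $2$ cannot be increased.

## V. FAST HARMONIC MATCHING PURSUIT

The fast algorithm of [1, Sec. V] searches the whole dictionary only for the residuals $R_{n_p}$, where $0=n_0<n_1<\cdots$. In between, it draws on a list of local maxima and discards those whose correlation drops below a common threshold. Convergence is obtained in [1] when $\sum_{p\ge1}1/n_p=\infty$. Condition (3) relaxes this to $\sum_{p\ge1}(p\,n_p)^{-1/2}=\infty$ [8, Rem. 2.7]. Both conditions exclude $n_p\asymp p^{1+\epsilon}$.

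The restriction disappears if each listed subspace also receives its own threshold $\tau_*\ell_\gamma(R_{n_p})^2$. This number is computed once, at initialization, so the intermediate steps need no additional inner products.

*Theorem 3:* Assume (5), with any window, and let $0<\tau_*\le\rho_*\le1$. Let $0=n_0<n_1<\cdots$ be any infinite sequence of integers, possibly depending on the signal. Suppose that the residuals obey (8) and that, for every $p$,

$$x_{n_p+1}^2\ge\rho_*\,a(R_{n_p})^2,\qquad x_m^2\ge\tau_*\,\ell_{\gamma_m}(R_{n_p})^2\quad(n_p<m\le n_{p+1}).\tag{11}$$

Then $\|R_m\|\to0$.

The proof is in Appendix D.

## VI. CONCLUSION

A fixed amount of local optimality, on an arbitrarily small fixed neighborhood, allows (2) to be replaced by $\sum\rho_m=\infty$. When the local factor decays, (C) is the exact requirement under the joint assumptions of Theorems 1 and 2. We have not proved that (C) is sufficient outside cases (i)–(iii), nor that it is necessary for the Gaussian or FoF windows.

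## APPENDIX A
## PROOF OF THEOREM 1

The letters $C,c$ denote positive constants, and $A\lesssim B$ means $A\le CB$. In the lemmas, the constants depend only on $w$ and $\delta$. For an integrable function $h$ of bounded variation on $\mathbb R$, put $[h]=(\|h\|_1\operatorname{Var}h)^{1/2}$. Let $b_s(f)$ be the supremum of $|\langle f,g\rangle|$ over the Gabor atoms of scale at most $s$.

### A. Test Functions

*Lemma 1:* For any window, any bounded interval $I$, and any $\xi$,

$$|\langle f,e^{i\xi t}1_I\rangle|\le C|I|^{1/2}\,b_{|I|}(f),\tag{12}$$

$$|\langle f,e^{i\xi t}h\rangle|\le C\,[h]\,a(f).\tag{13}$$

*Proof:* We begin with the standard argument for the minimality of Feichtinger's algebra [13]. Take a Schwartz function $\tilde w$ with $\langle w,\tilde w\rangle=1$, and denote its atoms by $\tilde g$. The orthogonality relation [13, Th. 3.2.1] reads

$$\langle f,\phi\rangle=\frac1{2\pi}\iint\langle f,g_{1,u,\xi}\rangle\,\overline{\langle\phi,\tilde g_{1,u,\xi}\rangle}\,du\,d\xi .$$

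If $\phi$ is a Schwartz function, the second factor is integrable, so $|\langle f,\phi\rangle|\le C_\phi b_1(f)$.

Let $\eta$ be smooth, with $\eta=0$ for $t\le1/4$ and $\eta=1$ for $t\ge1/2$. The functions $\phi(t)=\eta(t)-\eta(t/2)$ and $\phi_0(t)=\eta(t)+\eta(1-t)-1$ have compact support, and

$$1_{(0,1)}(t)=\phi_0(t)+\sum_{l\ge1}\big(\phi(2^lt)+\phi(2^l(1-t))\big)\quad\text{in }L^2.$$

Up to phases, the Gabor dictionary is invariant under translations, modulations, and dilations. The $l$th term thus contributes at most $C2^{-l/2}b_1(f)$, and (12) follows by the same invariance.

Let $h_l$ be obtained by averaging $h$ over the dyadic intervals of length $2^l$. Then $h=\sum_{l\in\mathbb Z}(h_l-h_{l+1})$ in $L^2$, and

$$\|h_l-h_{l+1}\|_1\le3\min(\|h\|_1,\,2^l\operatorname{Var}h).$$

By (12), the $l$th term contributes at most $Ca(f)2^{-l/2}\|h_l-h_{l+1}\|_1$. Summing over $l$ gives (13). ∎

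### B. Energy Outside a Box

Let $\zeta$ be the convolution square of a smooth even probability density supported in $[-\delta/2,\delta/2]$. Then $\chi(t)=\int\zeta(y)e^{iyt}dy$ is an even Schwartz function with $0\le\chi\le1=\chi(0)$. For integers $j\ge0$, put $\zeta_j=2^j\zeta(2^j\cdot)$ and

$$X_jf=\chi(2^{-j}t)f,\qquad Y_jf=\zeta_j*f,\qquad \Lambda_j(f)=\langle f-X_jf,f\rangle+\langle f-Y_jf,f\rangle .$$

Both operators are positive contractions, and $\Lambda_j(f)\to0$ as $j\to\infty$ for each $f$.

*Lemma 2:* For any window,

$$\|f\|\le\sqrt{2\Lambda_j(f)}+C2^ja(f).\tag{14}$$

If $\|f-d\|\le\|f\|$, then

$$\Lambda_j(f-d)-\Lambda_j(f)\le2|\langle f,X_jd\rangle|+2|\langle f,Y_jd\rangle|.\tag{15}$$

If $g$ is a partial of $\gamma$, of scale $s$, and $Z\in\{X_j,Y_j\}$, then

$$|\langle f,Zg\rangle|\le\ell_\gamma(f).\tag{16}$$

If moreover $w$ is regular, then, with $\sigma=|\log_2s|$,

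$$|\langle f,Zg\rangle|\le|\langle f,g\rangle|+C2^{-|j-\sigma|/2}a(f).\tag{17}$$

*Proof:* Since $\|f-Zf\|^2\le\langle f-Zf,f\rangle$, we have $\|f-X_jY_jf\|\le\sqrt{2\Lambda_j(f)}$. By (13), $\|Y_jf\|_\infty\lesssim2^{j/2}a(f)$, so $\|X_jY_jf\|\lesssim2^ja(f)$. This proves (14).

When $f$ is replaced by $f-d$, the quantity $\langle f-Zf,f\rangle$ changes by

$$\|f-d\|^2-\|f\|^2+2\operatorname{Re}\langle f,Zd\rangle-\langle Zd,d\rangle\le2|\langle f,Zd\rangle|,$$

which gives (15). Next, $X_jg$ is an average of modulations of $g$, and $Y_jg$ is an average of translations of $g$, all by amounts at most $\delta$. This gives (16).

For (17), write $T=2^j$ and $g=e^{i\xi t}v$. Regularity gives

$$\|v\|_1\lesssim s^{1/2},\qquad\|v\|_\infty\le\operatorname{Var}v\lesssim s^{-1/2},\qquad\int|t-u|\,|v(t)|\,dt\lesssim s^{3/2}.$$

There are four cases.

- If $s\le T$, then $X_jg=\chi(u/T)g+e^{i\xi t}h$ with $h=(\chi(t/T)-\chi(u/T))v$. Here $\|h\|_1\lesssim s^{3/2}/T$ and $\operatorname{Var}h\lesssim s^{-1/2}$.
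- If $s>T$, then $X_jg=e^{i\xi t}h$ with $h=\chi(t/T)v$. Here $\|h\|_1\lesssim Ts^{-1/2}$ and $\operatorname{Var}h\lesssim s^{-1/2}$.
- If $sT\ge1$, then $Y_jg=\chi(\xi/T)g+e^{i\xi t}h$ with $h=\int\zeta_j(y)e^{-i\xi y}(v(\cdot-y)-v)\,dy$. Here $\|h\|_1\lesssim s^{-1/2}/T$ and $\operatorname{Var}h\lesssim s^{-1/2}$.
- If $sT<1$, then $h=Y_jg$ has $\|h\|_1\lesssim s^{1/2}$ and $\operatorname{Var}h\le\|\zeta_j'\|_1\|g\|_1\lesssim Ts^{1/2}$.

In each case $[h]\lesssim2^{-|j\mp\log_2s|/2}\le2^{-|j-\sigma|/2}$, and (13) applies. ∎

Suppose now that (C) holds and that $R_m\not\to0$. By (9), we may normalize so that $\|R_m\|$ decreases to $1$. We derive a contradiction in each case.

### C. The Case $\tau\equiv0$

This case adapts the arguments of Jones [3] and Temlyakov [7]. Put $B_m=1+x_1+\dots+x_m$. By (8) and Cauchy–Schwarz, $|\langle R_m,R_0-R_m\rangle|\le a(R_m)B_m$. If this bound tended to zero along a subsequence, that subsequence would tend weakly to zero by (12), and we would get

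$$\|R_m\|^2=\langle R_m,R_0\rangle-\langle R_m,R_0-R_m\rangle\to0.$$

Hence $a(R_m)\ge c/B_m$ for large $m$. By (7) and (9), $\sum\rho_m/B_m^2<\infty$, and in particular $B_m\to\infty$.

Let $m_k$ be the last $m$ with $B_m\le2^k$. Then $\sum_k4^{-k}P_{m_k}\le\frac43\sum_m\rho_m/B_m^2<\infty$. Since $x_m\to0$, we have $B_{m_k}-B_{m_{k-1}}\ge2^{k-2}$ for large $k$. For these $k$, Cauchy–Schwarz gives $4^{k-2}/m_k\le\sum_{m_{k-1}<m\le m_k}x_m^2$. Summing over large $k$,

$$\sum_k\sqrt{P_{m_{k+1}}/m_k}\le\Big(\sum_k4^{-k}P_{m_{k+1}}\Big)^{1/2}\Big(\sum_k4^k/m_k\Big)^{1/2}<\infty,$$

contrary to (10).

### D. The Residual Must Leave Every Box

For $j\ge1$, let $N_j$ be the last $m$ with $P_m\le4^j$. These integers increase strictly, and

$$N_j\ge4^j,\qquad4^j-1<P_{N_j}\le4^j.\tag{18}$$

We claim that for each $m_0$ and all sufficiently large $j$,

$$\sum_{m_0<m\le N_{j-1}}\big(\Lambda_j(R_m)-\Lambda_j(R_{m-1})\big)_+\ge\frac1{16}.\tag{19}$$

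Take $j$ so large that $\Lambda_j(R_{m_0})\le1/16$ and $N_{j-2}\ge m_0$. If (19) fails, then $\Lambda_j(R_m)\le1/8$ for $m_0\le m\le N_{j-1}$, and (14) gives $a(R_m)\ge c2^{-j}$ in this range. Thus

$$\sum_{N_{j-2}<m\le N_{j-1}}x_m^2\ge c^24^{-j}\big(P_{N_{j-1}}-P_{N_{j-2}}\big)\ge c^2/16.$$

By (9), this is impossible for large $j$, which proves the claim.

On the other hand, the coefficients subtracted at step $m$ have $\ell^1$ norm at most $\sqrt Kx_m$. By (15) and (16),

$$\Lambda_j(R_m)-\Lambda_j(R_{m-1})\le4\sqrt K\,x_m\ell_m.$$

If $\tau$ is a positive constant, the right side is at most $4\sqrt{K/\tau}\,x_m^2$. For large $m_0$, this contradicts (19). **Case (i) is proved.**

### E. Cases (ii) and (iii)

Let $s_m$ be the scale of $\gamma_m$, and put $\sigma_m=|\log_2s_m|$. Using (17) as well, we obtain

$$\Lambda_j(R_m)-\Lambda_j(R_{m-1})\le C(x_m^2+\varphi_{m,j}),\qquad\varphi_{m,j}:=x_m\min\big(\ell_m,\ a_m2^{-|j-\sigma_m|/2}\big).$$

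Note that $\varphi_{m,j}\le Cx_m$. Fix $m_0$ so that $\sum_{m>m_0}(x_m^2+m^{-2})$ is sufficiently small, and let $\mathcal M=\{m>m_0:x_m>m^{-2}\}$. Then (19) gives, for some $j_1\ge2$,

$$\sum_{m\in\mathcal M,\ m\le N_{j-1}}\varphi_{m,j}\ge c\qquad(j\ge j_1).\tag{20}$$

*1) Choice of Parameters:* Put $r_j=P_{N_j}/N_j$.

- In case (ii), let $t_j=\max(\tau_{N_j},r_j)$, let $d_j$ be the least positive integer with $4^{d_j}\ge t_j/r_j$, and let $n=2$.
- In case (iii), let $t_j=\tau_{N_j}$, $d_j=\lceil(\epsilon/4)\log_2N_j\rceil$, and $n=\lceil16/\epsilon\rceil$.

In case (ii), the averages $r_j$ are nonincreasing. So $t_j$ is nonincreasing in both cases. For $m\in\mathcal M$ with $m\le N_{j-1}$, we claim that

$$\sqrt{t_j}\,\ell_m\le Cx_m,\qquad\sqrt{t_j}\,a_m\le C2^{nd_j/2}x_m.\tag{21}$$

In both cases $\tau_{N_j}\ell_m^2\le x_m^2$. In case (ii), monotonicity and (18) give

$$\rho_m\ge(P_{N_j}-P_{N_{j-1}})/N_j\ge r_j/2.$$

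Hence $r_j\ell_m^2\le r_ja_m^2\le2x_m^2$, and (21) follows. In case (iii), it follows from $a_m\le C\le Cm^2x_m$ and $m^2\le N_j^2\le2^{nd_j/2}$.

*2) A Weighted Sum of the Inequalities (20):* Define $j_{k+1}=j_k+nd_{j_k}$. Fix $m\in\mathcal M$, and let $k^*$ be the first $k$ with $m\le N_{j_k-1}$. We show that

$$\sum_{k\ge k^*}\sqrt{t_{j_k}}\,\varphi_{m,j_k}\le Cx_m^2,\tag{22}$$

with $C$ independent of $m$.

If $j_{k+1}\le\sigma_m$, the second inequality in (21) bounds the $k$th term by

$$Cx_m^2\,2^{(j_{k+1}-j_k)/2}\,2^{-(\sigma_m-j_k)/2}=Cx_m^2\,2^{-(\sigma_m-j_{k+1})/2}.$$

If $k>k^*$ and $j_{k-1}\ge\sigma_m$, we use $t_{j_k}\le t_{j_{k-1}}$ and (21) at the index $j_{k-1}$. The $k$th term is then at most

$$Cx_m^2\,2^{(j_k-j_{k-1})/2}\,2^{-(j_k-\sigma_m)/2}=Cx_m^2\,2^{-(j_{k-1}-\sigma_m)/2}.$$

Each of these two families sums to at most $Cx_m^2$, because the $j_k$ are distinct integers. At most three terms remain, and each is at most $Cx_m^2$ by the first inequality in (21). This proves (22).

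Summing (22) over $m\in\mathcal M$ and using (20) and (9), we get $\sum_k\sqrt{t_{j_k}}<\infty$.

*3) Contradiction:* Test (10) on the increasing sequence formed by the integers $N_i$ with $i=j_k+l\,d_{j_k}$, where $k\ge1$ and $0\le l<n$. The successor of $N_i$ is $N_{i+d_{j_k}}$. By (18), the corresponding term of (10) is at most

$$\sqrt{t_{j_k}}+\sqrt{2\cdot4^{d_{j_k}}r_i}.$$

In case (ii), $4^{d_{j_k}}r_i\le4^{d_{j_k}}r_{j_k}\le4t_{j_k}$. In case (iii), $4^{d_{j_k}}r_i\lesssim N_{j_k}^{\epsilon/2}N_i^{-\epsilon}\le2^{-\epsilon j_k}$. In both cases the series converges, contrary to (C). ∎

## APPENDIX B
## PROOF OF THEOREM 2

Since $a(f)^2\le K\sup_g|\langle f,g\rangle|^2$, a $(K\rho,\tau)$-pursuit in the Gabor dictionary is a $(\rho,\tau)$-pursuit in $\Gamma$. Condition (C) also fails for $(K\rho,\tau)$. We may therefore take $K=1$. After a dilation, the support of $w$ is $[-1,1]$.

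Turning the residual by nearly orthogonal atoms is the idea behind the examples in [6], [7], where the dictionary is built for that purpose. Here the atoms are prescribed. The sign change below is an instance of a geometric phase [14].

### A. Changing the Sign on an Interval

Let $I$ be an interval of length $s$. Let $\psi_\theta$ equal $e^{-i\theta}$ on its left half, $e^{i\theta}$ on its right half, and $0$ elsewhere. As $\theta$ runs over $[0,\pi]$, $\psi_\theta$ goes from $1_I$ to $-1_I$.

*Lemma 3:* Let $\theta\in[0,\pi]$, and let $z$ be the supremum of $|\langle f,g\rangle|$ over the atoms supported in $I$ and orthogonal to $\psi_\theta$. Then $|\langle f,\partial_\theta\psi_\theta\rangle|\le C\sqrt s\,z$.

*Proof:* By invariance, take $I=[-1,1]$. We first show that

$$|\langle f,h\rangle|\le Cz[h]\tag{23}$$

whenever $h$ has mean zero and is supported in one half $J$ of $I$. Let $M\le\|f\|$ be the supremum of $|\langle f,H\rangle|$ over the unit-norm Haar functions $H$ of all subintervals of $J$. Expanding $h$ in the Haar system of $J$ and summing as in the proof of (13), we get $|\langle f,h\rangle|\le C_0M[h]$. It remains to bound $M$.

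Let $\xi_1$ be a simple zero of $\hat w$. The primitive of $w(t)e^{i\xi_1t}$ that vanishes at $-1$ is supported in $[-1,1]$ and has a nonzero integral. Call it $\Theta$, after normalizing this integral to one, and put $\Theta_\varepsilon=\varepsilon^{-1}\Theta(\cdot/\varepsilon)$. For the Haar function $H$ of the reference interval $[-1,1]$, set

$$H_\varepsilon=H\big(\cdot/(1-\varepsilon)\big)*\Theta_\varepsilon.$$

This is the convolution of a tent function with $\Theta_\varepsilon'$. It is thus a superposition, of finite total weight $C_\varepsilon$, of mean-zero atoms supported in the reference interval. The difference $H-H_\varepsilon$ is also supported there and has mean zero. Its variation stays bounded and its $L^1$ norm tends to zero as $\varepsilon\to0$. Fix $\varepsilon$ so that $C_0[H-H_\varepsilon]\le1/2$.

The quantity $[\,\cdot\,]$ is invariant under translations and unitary dilations, so this decomposition can be moved to any subinterval of $J$. Mean-zero atoms supported in $J$ are orthogonal to $\psi_\theta$. Hence $M\le C_\varepsilon z+M/2$, which proves (23).

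Now put $W(\xi)=\int_0^1w(t)e^{i\xi t}dt$, and let $\xi_0$ be the first positive zero of $\hat w=2\operatorname{Re}W$. With the positive measure $\nu=-dw$ on $(0,1]$,

$$W(\xi)=\int\frac{e^{i\xi y}-1}{i\xi}\,d\nu(y).$$

If $W(\xi_0)$ were zero, then $\nu$ would be carried by $(2\pi/\xi_0)\mathbb Z$. This would give $\operatorname{Re}W(\xi_0/2)=0$, contrary to the choice of $\xi_0$. So on $[-\xi_0,\xi_0]$, the curve $W$ avoids the origin, stays in the closed right half-plane, and joins two opposite imaginary numbers.

Consequently there is $\xi\in[-\xi_0,\xi_0]$ with $W(\xi)=-i\kappa e^{i\theta}$ and $c\le\kappa\le C$. For the atom $g=w(t)e^{i\xi t}$, the function $g+\kappa\,\partial_\theta\psi_\theta$ has mean zero on each half of $I$, and its two restrictions satisfy $[\,\cdot\,]\le C$. Since $\partial_\theta\psi_\theta\perp\psi_\theta$, it follows that $g\perp\psi_\theta$. By (23), $\kappa|\langle f,\partial_\theta\psi_\theta\rangle|\le z+Cz$. ∎

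### B. A Guide for the Residual

The Rudin–Shapiro signs $\varepsilon_n=\pm1$ [15] satisfy

$$\Big|\sum_{n_1\le n<n_2}\varepsilon_ne^{in\omega}\Big|\le C\sqrt{n_2-n_1}.$$

Indeed, each aligned dyadic block of length $2^i$ gives, up to a unimodular factor, one of the two Rudin–Shapiro polynomials, which are bounded by $2^{(i+1)/2}$. Any segment splits into such blocks, at most two of each length.

For a power of two $A\ge1$, let $\Phi_A$ equal $\varepsilon_n$ on the cell $[n/A,(n+1)/A)$, $0\le n<A$, and vanish outside $[0,1]$. Let $A'\ge A$ be another power of two. Suppose that $F$ is unimodular on one cell of length $1/A'$, equals $\Phi_{A'}$ to its left, and equals $\Phi_A$ to its right. Treating complete and incomplete cells separately gives $|\int_JFe^{-i\xi t}dt|\le C\sqrt{|J|/A}$ for every interval $J$. Since the level sets $\{w>\lambda\}$ are intervals, it follows that

$$a(F)\le\tfrac14C_1A^{-1/2},\tag{24}$$

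where $C_1$ depends only on $w$.

Assume for now that $P_m\to\infty$, so that the series in (10) converges for some $(m_k)$. We may suppose that $m_{k+1}\ge2m_k$. To see this, thin the sequence by following each retained term $m'$ with the first $m_k\ge2m'$; then $P_{m_k}/m'\le2P_{m_k}/m_{k-1}$. Put $\epsilon_k=\sqrt{P_{m_{k+1}}/m_k}$. After dropping finitely many terms, $P_{m_1}\ge1$ and

$$\sum_k\big(\epsilon_k+\sqrt{\tau_{m_k}}\big)\le\epsilon_*,$$

where $\epsilon_*\le1/4$ is as small as we wish. Let $A_k$ be the least power of two not smaller than $\epsilon_km_k=\sqrt{m_kP_{m_{k+1}}}$. The $A_k$ are nondecreasing.

We define functions $F_m$ with $|F_m|=1_{[0,1]}$. For $m\le m_1$, set $F_m=\Phi_{A_1}$. During the steps $m_k<m\le m_{k+1}$, we pass from $\Phi_{A_k}$ to $\Phi_{A_{k+1}}$ as follows. Visit the cells of length $s=1/A_{k+1}$ from left to right, spending

$$q=\lfloor(m_{k+1}-m_k)/A_{k+1}\rfloor\ge1/(8\epsilon_{k+1})$$

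steps on each. If the sign on the cell has to change, follow $\pm\psi_\theta$, increasing $\theta$ by $\pi/q$ per step, and put $\mu_m=\pi\sqrt s/q$. At all other steps, put $F_m=F_{m-1}$ and $\mu_m=0$.

Set $\alpha_m=C_1A_k^{-1/2}$ for $m_k<m\le m_{k+1}$, and $\alpha_m=C_1A_1^{-1/2}$ for $m\le m_1$. Set $y_m=\sqrt{\rho_m}\,\alpha_m$. The sequence $\alpha_m$ is nonincreasing, and $a(F_{m-1})\le\alpha_m/4$ by (24). Summing over $m_k<m\le m_{k+1}$, we have

$$\sum y_m^2\le C_1^2\epsilon_k,\qquad\sum\mu_m^2\le8\pi^2\epsilon_{k+1},\qquad\sum\mu_m\sqrt{\tau_ms}\le\pi\sqrt{\tau_{m_k}}.\tag{25}$$

Let $z_m(f)$ be the supremum of $|\langle f,g\rangle|$ over the atoms of scale at most $s$ that are orthogonal to $F_{m-1}$. Apply Taylor's formula in $\theta$, bounding the linear term by Lemma 3 and the remainder by (12). This gives

$$|\langle f,F_m-F_{m-1}\rangle|\le C\mu_m\Big(z_m(f)+\frac{\mu_m}{\sqrt s}\,b_s(f)\Big),\qquad\|F_m-F_{m-1}\|\le\mu_m\le\pi\sqrt s.\tag{26}$$

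### C. Following the Guide

We construct an auxiliary sequence $U_m$, starting from $U_0=F_0$. An *active* step selects an atom $g$ and replaces $U=U_{m-1}$ by $U_m=U-\langle U,g\rangle g$; we then write $x=|\langle U,g\rangle|$. An *idle* step leaves $U$ unchanged, and we put $x=0$. The steps $m\le m_1$ are idle. For $m>m_1$, use the first rule that applies.

1) If $a(U)>\alpha_m$, select an atom with $x=a(U)$.

2) If $b_s(U)>\max(y_m,6\sqrt s)$, select an atom of scale at most $s$ with $x=b_s(U)$.

3) If $z_m(U)>2\max(y_m,6\sqrt{\tau_ms})$, select an atom of scale at most $s$, orthogonal to $F_{m-1}$, with $x\ge z_m(U)/2$.

4) Otherwise, the step is idle.

The maxima in 1) and 2) exist. Indeed, $U$ is bounded with compact support, so its correlation with an atom is continuous in the parameters and tends to zero as they leave the compact subsets of $(0,\infty)\times\mathbb R^2$.

At an active step, $|\langle F_{m-1},g\rangle|\le x/4$; for rule 2), this is because $\|g\|_1\le\sqrt{2s}$. Hence, at every step,

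$$\|U_m-F_{m-1}\|^2\le\|U-F_{m-1}\|^2-x^2/2.$$

Under rules 1) and 2), $z_m(U)\le b_s(U)\le x$. Under rules 3) and 4),

$$z_m(U)\le2x+2y_m+12\sqrt{\tau_ms},\qquad b_s(U)\le y_m+6\sqrt s.$$

In all cases, (26) and $\|U_m-U\|=x$ yield

$$|\langle U_m,F_m-F_{m-1}\rangle|\le C\mu_m\big(x+y_m+\mu_m+\sqrt{\tau_ms}\big).$$

Since $\|F_m\|=\|F_{m-1}\|$, we conclude that

$$\begin{aligned}\|U_m-F_m\|^2-\|U_{m-1}-F_{m-1}\|^2&\le-\tfrac12x^2+C\mu_m\big(x+y_m+\mu_m+\sqrt{\tau_ms}\big)\\&\le C\big(\mu_m^2+y_m^2+\mu_m\sqrt{\tau_ms}\big).\end{aligned}$$

By (25), $\|U_m-F_m\|^2\le C\epsilon_*$, where $C$ depends only on $w$. For small $\epsilon_*$, it follows that $\|U_m\|\ge1/2$ for all $m$.

If instead $P_m$ is bounded, take $U_m=\Phi_1$, $\alpha_m=C_1$, and $y_m=\sqrt{\rho_m}\,\alpha_m$, and let every step be idle. In both situations, $\sum y_m^2<\infty$, and $a(U_{m-1})\le\alpha_m$ at the idle steps.

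### D. Filling the Idle Steps

For each idle step $i$, in increasing order, choose a translate $e_i$ of $w$. Place its support at a distance $D_i>\delta$ to the right of $[0,1]$, of the atoms selected before step $i$, and of the earlier $e_n$. Take $D_i$ so large that

$$\|w\|_\infty\sqrt{2/D_i}\,\Big(\max_{n<i}\|U_n\|_1+\|w\|_1\sum_{n\le i}y_n\Big)\le\alpha_i.\tag{27}$$

Let $f=U_0+\sum_{i\text{ idle}}y_ie_i$, which is in $L^2$. Select the atoms found above at the active steps, and select $e_m$ at each idle step $m$. Because the supports are disjoint,

$$R_m=U_m+\sum_{i>m,\ i\text{ idle}}y_ie_i,\qquad\|R_m\|\ge1/2.$$

It remains to verify (7). Suppose that an atom meets two or more of the pieces of $R_{m-1}$, the rightmost being $e_i$. Its scale is at least $D_i/2$, so by (27) its correlation is at most $\alpha_i\le\alpha_m$. An atom that meets only $e_i$ has correlation at most $y_i\le\alpha_m$. Therefore

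$$a_m\le\max\big(a(U_{m-1}),\alpha_m\big).$$

Under rule 1), this gives $x_m=a_m$. At every other step, $x_m\ge y_m=\sqrt{\rho_m}\,\alpha_m\ge\sqrt{\rho_m}\,a_m$. So the global inequality holds.

Since $D_i>\delta$, the shifted atoms in (6) meet no piece other than $U_{m-1}$ at an active step, and none other than $e_m$ at an idle step. Thus $\ell_m=x_m$, except possibly under rule 3). In that case

$$\sqrt{\tau_m}\,\ell_m\le\sqrt{\tau_m}\,b_s(U_{m-1})\le\max\big(y_m,6\sqrt{\tau_ms}\big)\le x_m.$$

So the local inequality holds as well. ∎

## APPENDIX C
## PROOF OF PROPOSITION 1

Item 2) is immediate.

For item 1), each of (2) and (3) forces $P_m\to\infty$. In either series, the terms with $m_k<m\le m_{k+1}$ sum to at most $2\sqrt{P_{m_{k+1}}/m_k}$. For (2) this follows from Cauchy–Schwarz, and for (3) from $\rho_m\le2\sqrt{P_m}(\sqrt{P_m}-\sqrt{P_{m-1}})$. So each condition implies (C). Conversely, if $P_m\to\infty$, then by (18) the terms of (3) with $N_{k-1}<m\le N_k$ sum to at least $c\sqrt{P_{N_{k+1}}/N_k}$. So (C) implies (3).

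In items 3) and 4), $P_m\to\infty$. Let $\omega_m$ be $1/(m\log m)$ and $1/(m\log\log m)$, respectively, and put $\Omega_k=\sum_{m_k<m\le m_{k+1}}\omega_m$. For large $k$,

$$\sqrt{\tau_{m_{k+1}}}\,\Omega_k\le\sum_{m_k<m\le m_{k+1}}\omega_m\sqrt{\tau_m}\le\sqrt{\tau_{m_k}}\,\Omega_k.\tag{28}$$

If the series in (10) converges, then $P_{m_{k+1}}\le m_k$ for large $k$. This gives $m_{k+1}\le m_k^{1/\nu_1}$ in item 3) and $m_{k+1}\le Cm_k\log^\nu m_k$ in item 4). In both cases $\Omega_k$ is bounded, so $\sum\omega_m\sqrt{\tau_m}<\infty$.

Conversely, for large $k$, take $m_k=\lceil\exp(\lambda^k)\rceil$ with $1<\lambda<1/\nu_2$ in item 3), and $m_k=\lceil k^{\lambda k}\rceil$ with $0<\lambda<\nu-2$ in item 4). Then $P_{m_{k+1}}/m_k$ is $O(\exp(-c\lambda^k))$ and $O(k^{\lambda-\nu})$, respectively, so its square root is summable. Moreover $\Omega_k$ has a positive limit. By (28), convergence of $\sum\omega_m\sqrt{\tau_m}$ implies that (10) fails. ∎

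## APPENDIX D
## PROOF OF THEOREM 3

Inequality (9) depends only on (5) and (8), so it still holds. If the conclusion fails, normalize so that $\|R_m\|$ decreases to $1$. Apply (15) with $f=R_{n_p}$ and $d=R_{n_p}-R_{n_{p+1}}$, and expand $d$ in the selected partials. By (16) and (11), for every $j$,

$$\Lambda_j(R_{n_{p+1}})-\Lambda_j(R_{n_p})\le4\sqrt K\sum_{n_p<m\le n_{p+1}}x_m\,\ell_{\gamma_m}(R_{n_p})\le4\sqrt{K/\tau_*}\sum_{n_p<m\le n_{p+1}}x_m^2.$$

Choose $p_0$ so that the right sides for $p\ge p_0$ sum to at most $1/16$. Then choose $j$ with $\Lambda_j(R_{n_{p_0}})\le1/16$. For all $p\ge p_0$ we get $\Lambda_j(R_{n_p})\le1/8$, so $a(R_{n_p})\ge c2^{-j}$ by (14). By (11), $x_{n_p+1}$ is then bounded away from zero, which contradicts (9). ∎
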